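# Benign Landscape Thresholds for Nonnegative Matrix Factorization of Any Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when nonnegative matrix factorization (NMF) is free of spurious local minima. The property is known to hold for rank-one data and to fail in general from rank two onward. We give conditions that apply to any number $r$ of components. For symmetric NMF, it suffices that all correlations in the positive semidefinite part of the data be at least $1-1/(100r)$. This condition does not depend on the size, rank, or conditioning of the data, and it covers rectangular NMF with the usual balancing penalty. For $r\ge3$, no bound below $1-1/(r-1)$ suffices. For arbitrary $N\times N$ data with entries in $[1-\varepsilon,1+\varepsilon]$, we show that the critical value of $\varepsilon$ has order $N^{-1/2}$ at every fixed $r\ge 2$, with or without the penalty. Below it, every local minimum is global. Above it, spurious minima appear, and at $\varepsilon=N^{-1/2+\gamma}$ the problem is NP-hard for every $\gamma>0$.

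## I. Introduction

Nonnegative matrix factorization is a basic model of unsupervised learning. It approximates a data matrix by a product of two thin nonnegative matrices, and it is used for images, text, spectra, and graph clustering [1]–[3]. In practice the factors are almost always computed by local search.

Finding the best factors is NP-hard [4], and Vandaele recently proved that it is strongly NP-hard with only two components [5]. Positive results must therefore restrict the data. The best known restriction is separability, under which specialized algorithms succeed [6]. Such results do not describe the local minima of the objective that is ordinarily minimized.

Without sign constraints, every local minimum of low-rank factorization is global [7]–[9]. With them, the available guarantees concern rank one. Fattahi and Sojoudi [10] exclude spurious minima for a rank-one $\ell_1$ problem and leave higher rank open. For least squares, Zhang [11] proves that the landscape is benign for rank-one data. He constructs spurious minima for data of rank two and above, and concludes that the nonnegative problem needs different tools. Bjorck et al. [12] study star-convexity along typical segments in a random model, which does not rule out spurious minima. To our knowledge, no condition on the data has been shown to exclude them at general rank.

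We provide two such conditions and show that each has the right order. The first bounds the correlations in the data and is independent of dimension. The second bounds the contrast between entries, and its threshold also separates tractable instances from NP-hard ones. The main difficulty is that the factors at a stationary point may a priori have far larger contrast than the data. We overcome it by working with the Lagrange multipliers. They define a nonnegative $r\times r$ matrix with zero trace, which we show must vanish.

Section II fixes the formulations and terminology. Section III reduces global optimality to the existence of a symmetry that moves the factors off the boundary. Sections IV and V establish the thresholds for correlation and for contrast, and Section VI concludes.

## II. Problem Statement

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The symbols $\mathbf 1$, $J$, and $e_k$ denote the all-ones vector, the all-ones matrix, and a coordinate vector. The relation $\ge$ is entrywise, and $\succeq$ is the semidefinite order. A symmetric matrix splits uniquely as $M=M_+-M_-$ with $M_\pm\succeq0$ and $M_+M_-=0$.

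Given $X\in\mathbb R^{m\times n}$, or a symmetric $M\in\mathbb R^{n\times n}$, we study the *plain*, *balanced*, and *symmetric* problems

$$\min_{W,H\ge0}\ \|WH^\top-X\|_F^2, \tag{1}$$

$$\min_{W,H\ge0}\ \|WH^\top-X\|_F^2+\tfrac14\|W^\top W-H^\top H\|_F^2, \tag{2}$$

$$\min_{W\ge0}\ \|WW^\top-M\|_F^2. \tag{3}$$

All factors have $r$ columns, and the data may have any rank. The penalty in (2) is standard [8], [9]. Expanding the squares shows that the objective of (2) equals

$$\frac14\left\|\begin{bmatrix}W\\H\end{bmatrix}\begin{bmatrix}W\\H\end{bmatrix}^{\top}-\widehat X\right\|_F^2-\|X\|_F^2,\qquad \widehat X=\begin{bmatrix}0&2X\\2X^\top&0\end{bmatrix}. \tag{4}$$

Thus (2) is an instance of (3) with an indefinite matrix.

**Definition 1 (Benign landscape).** A feasible point is *stationary* if the gradient is nonnegative and vanishes at the positive entries of the point. It is *second-order stationary* if, in addition, the Hessian form is nonnegative on every direction that is orthogonal to the gradient and nonnegative at the zero entries. A problem is *benign* if every second-order stationary point is a global minimum.

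Every local minimum is second-order stationary. A benign problem therefore has no *spurious*, that is, nonglobal, local minimum.

**Example 1.** The following instance is of the block-diagonal type used in [11]. Let $M=\operatorname{diag}(8,1)$ and $r=2$. In terms of the rows of $W$, the objective of (3) is
$$(|w_1|^2-8)^2+2\langle w_1,w_2\rangle^2+(|w_2|^2-1)^2 .$$
This is at least $1+|w_2|^4$ whenever $w_1\ge(1,1)$ and $w_2\ge0$. Hence $w_1=(2,2)$, $w_2=0$ is a local minimum of value $1$, although the optimal value is $0$.

We measure data in two ways. If $M_+$ has positive diagonal and $X$ has positive entries, the *correlation* of $M$ and the *contrast* of $X$ are

$$\rho(M)=\min_{i,j}\frac{(M_+)_{ij}}{\sqrt{(M_+)_{ii}(M_+)_{jj}}},\qquad \varepsilon(X)=\frac{\max X_{ij}-\min X_{ij}}{\max X_{ij}+\min X_{ij}}.$$

Our question is the following: *How large must the correlation be, or how small the contrast, for NMF with $r$ components to be benign?*

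## III. Movable Factorizations

The objectives are constant along certain curves of factorizations. If such a curve enters the interior of the orthant, the sign constraints play no role at that point. The tangents to these curves are the infinitesimal motions studied by Krone and Kubjas [13] in connection with uniqueness.

**Definition 2 (Movability).** A feasible $W$ is *movable* for (3) if there is a skew-symmetric $\Omega$ such that $W\Omega$ is positive at every zero entry of $W$. A feasible $(W,H)$ is *movable* for (1) if there is an $S\in\mathbb R^{r\times r}$ such that $(WS,-HS^\top)$ is positive at every zero entry of $(W,H)$.

**Proposition 1 (Movable points).** *A movable second-order stationary point of (1) or (3) is a global minimum, even among factors of arbitrary sign.*

*Proof.* Let $\zeta$ be the direction in Definition 2. It is tangent to the curve $We^{t\Omega}$ or $(We^{tS},He^{-tS^\top})$, on which the objective is constant, so it is orthogonal to the gradient. The gradient is nonnegative and supported where $\zeta>0$, and therefore vanishes. By invariance it vanishes along the whole curve, so the Hessian annihilates $\zeta$. Any direction becomes nonnegative at the zero entries after adding a large multiple of $\zeta$. Hence the Hessian is positive semidefinite.

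The rest is the classical unconstrained argument. For (3), let $R=M-WW^\top$. Since $RW=0$, the eigendecompositions of $WW^\top$ and $R$ combine into one of $M$. If $R\preceq0$, then $WW^\top=M_+$, which is optimal. Otherwise let $(\sigma,u)$ be a top eigenpair of $R$. Along $up^\top$, the Hessian form is a positive multiple of $|Wp|^2-\sigma|p|^2$. Thus $W^\top W\succeq\sigma I$, so $WW^\top$ retains the $r$ largest eigenvalues of $M$ and is optimal.

For (1), let $Y=WH^\top$ and $R=X-Y$. Since $RH=0$ and $R^\top W=0$, the singular value decompositions of $Y$ and $R$ combine into one of $X$. Suppose $R\ne0$, with top singular triple $(\sigma,u,v)$. Along $(up^\top,vq^\top)$, the Hessian form is a positive multiple of
$$|Hp|^2+|Wq|^2-2\sigma\langle p,q\rangle .$$
If $Wq=0$ for some $q\neq0$, taking $p$ to be a small positive multiple of $q$ makes this negative. The same applies to $H$, so $Y$ has rank $r$. Let $(\sigma',u',v')$ be its $r$th singular triple. Choosing $p=W^\top u'$ and $q=H^\top v'$ gives $\sigma'\ge\sigma$. By the Eckart–Young theorem, $Y$ is optimal. ∎

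## IV. Conditions on Correlation

In this section we show that the critical value of $1-\rho(M)$ has order $1/r$. We begin with a counterexample that identifies this scale.

### A. Necessary Level of Correlation

The largest circular cone in the orthant touches its facets along the vectors $p_k=\mathbf 1-e_k$. This cone also underlies the uniqueness conditions of [14]. Data placed near these vectors can lock a factorization in a wrong position.

**Theorem 1 (Spurious minima at high correlation).** *For every $r\ge3$ and $\gamma>0$, there is a nonnegative $V$ with $r$ columns such that $M=VV^\top$ satisfies $\rho(M)>1-\frac1{r-1}-\gamma$ and (3) has a spurious local minimum.*

*Proof.* Let $C$ be the cyclic shift on $\mathbb R^r$, and let $Q=\exp(s(C-C^\top))$ for a small $s>0$. Then $Q$ is orthogonal, is close to $I$, fixes $\mathbf 1$, and fixes no $e_k$. All its entries are therefore less than $1$, so $Qp_k>0$ and $Q^\top p_k>0$. Define
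$$\mathcal P=\{p_k\pm\beta e_l:\ l\ne k\},\qquad v=Q(p_1-\beta e_1).$$
For small $\beta>0$, the vector $v$ and all vectors in $\mathcal P$, $Q\mathcal P$, and $Q^\top\mathcal P$ are nonnegative.

Let $V_t$ have as rows the vectors of $\mathcal P$, those of $Q\mathcal P$, and $tv$. Let $f_t$ be the objective of (3) for $M=V_tV_t^\top$, so that $f_t(V_t)=0$. Distinct $p_k$ have correlation $1-\frac1{r-1}$. The bound on $\rho(M)$ thus holds for all $t>0$ once $s$ and $\beta$ are small.

We claim that the only orthogonal $O$ near $I$ with $O^\top\mathcal P\ge0$ is $I$. Otherwise, a limit of normalized differences $O^\top-I$ gives a nonzero skew-symmetric $\Omega$ with $(\Omega(p_k\pm\beta e_l))_k\ge0$. This says that $(\Omega\mathbf 1)_k\ge\beta|\Omega_{kl}|$ for all $l\neq k$. Since $\mathbf 1^\top\Omega\mathbf 1=0$, we obtain $\Omega=0$, a contradiction.

The matrix $V_0Q$ is feasible, has rank $r$, and contains $\mathcal P$ among its rows. Every zero of $f_t$ has the form $V_tQO$ with $O$ orthogonal. By the claim, there is a closed ball $\mathcal B$ around $V_0Q$, independent of $t$, in which the only possible feasible zero of $f_t$ is $V_tQ$.

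In particular, $f_0$ vanishes at the center of $\mathcal B$ and is positive on the feasible part of its boundary. For small $t>0$, the minimum of $f_t$ over the feasible part of $\mathcal B$ is therefore attained inside $\mathcal B$, and is a local minimum. Its value is positive, because the last row $t(p_1-\beta e_1)$ of $V_tQ$ has a negative entry. ∎

### B. Sufficient Level of Correlation

We now match Theorem 1 up to a constant factor.

**Assumption 1.** The symmetric matrix $M$ has nonnegative diagonal, $M_+$ has positive diagonal, and $\rho(M)\ge1-\frac1{100r}$.

**Remark 1 (Constant offsets).** A positive semidefinite matrix of contrast at most $1/(200r)$ satisfies Assumption 1. So does $K+tJ$ for every $K\succeq0$ and $t>200\,r\max_iK_{ii}$, whatever the dimension. Adding a constant to the data was used by Anderson and Sojoudi [15] to meet the rank-one conditions of [10].

**Theorem 2 (Dimension-free guarantee).** *Under Assumption 1, the gradient vanishes at every stationary point of (3), and (3) is benign.*

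*Proof.* At $W=0$ the gradient vanishes, and the positive Perron vector of $M_+$ gives a feasible direction of negative curvature. Let $W\neq0$ be stationary, and let $\Lambda=(WW^\top-M)W$ be one quarter of the gradient. Rows of matrices are denoted by the corresponding lowercase letters. By stationarity,
$$T=\Lambda^\top W=W^\top(WW^\top-M)W$$
is symmetric and nonnegative, and has zero diagonal. We will bound $|T\xi|$ from both sides for a suitable vector $\xi$, and the bounds will force $\Lambda=0$. Put
$$\rho=\rho(M),\qquad s_i=\sqrt{(M_+)_{ii}},\qquad \theta=\frac1{7\sqrt r}.$$
Then $\rho^{-2}-1\le1/(50r-1)\le\theta^2$.

*1) Alignment.* We use the Procrustes alignment of [8], [9]. Write $M_+=VV^\top$, where $V$ has at least $r$ columns. Take a polar decomposition $W^\top V=AO$ with $A\succeq0$ and $OO^\top=I_r$, and set $Z=VO^\top$. Then
$$W^\top Z=A,\qquad M_+W=ZA,\qquad M_-Z=0,\qquad |z_i|\le s_i .$$

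The matrix $A^2=W^\top M_+W$ is nonnegative and nonzero. By Perron–Frobenius, there is a unit vector $\xi\ge0$ with $A\xi=\|A\|\xi$. With $x=W\xi\ge0$, we have $\|A\|O^\top\xi=\sum_jx_jv_j$. Hence
$$t_i:=\langle z_i,\xi\rangle=\frac{\sum_jx_j\langle v_i,v_j\rangle}{|\sum_jx_jv_j|}\ge\rho s_i .$$
Consequently $z_i=t_i\xi+\eta_i$, where $\eta_i\perp\xi$ and $|\eta_i|\le\theta t_i$.

*2) The trace of $T$.* Let $D=W-Z$, $G=W^\top W$, and $\Delta=W^\top D=G-A$. Since $\Lambda=WG-ZA+M_-W$, we have
$$\Lambda=DA+W\Delta+M_-W=DG+Z\Delta+M_-W. \tag{5}$$
Using the first expression to compute $\Lambda^\top D$ gives
$$T=B+K+\Psi, \tag{6}$$
where
$$B=\Lambda^\top Z,\qquad K=AD^\top D,\qquad \Psi=\Delta^2+W^\top M_-W\succeq0 .$$
As a product of two positive semidefinite matrices, $K$ has real nonnegative eigenvalues.

Define the nonnegative quantities
$$\ell=\sum_it_i\lambda_i,\qquad h=|\ell|,\qquad \alpha=\langle\ell,\xi\rangle,\qquad \psi=\operatorname{tr}\Psi .$$
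We have $B=\ell\xi^\top+B'$ with $B'=\sum_i\lambda_i\eta_i^\top$. Here $B'\xi=0$, and row $k$ of $B'$ has norm at most $\theta\ell_k$. It follows that $\|B'\|_F\le\theta h$ and $|\operatorname{tr}B'|\le h/7$. Taking the trace in (6) yields
$$\alpha+\operatorname{tr}K+\psi\le h/7. \tag{7}$$

*3) Consequences of symmetry.* Let the subscripts $\mathrm s$ and $\mathrm a$ denote symmetric and skew-symmetric parts. By (6), $K_{\mathrm a}=-B_{\mathrm a}$. Therefore
$$\|K_{\mathrm s}\|_F^2=\operatorname{tr}(K^2)+\|K_{\mathrm a}\|_F^2\le(\operatorname{tr}K)^2+\|B_{\mathrm a}\|_F^2 .$$
Also $\|B\|_F^2\le(1+\theta^2)h^2\le\frac{50}{49}h^2$. With (7), this gives
$$\|T\|\le\|B_{\mathrm s}\|_F+\|B_{\mathrm a}\|_F+\operatorname{tr}K+\psi\le\sqrt2\,\|B\|_F+\frac h7\le\frac{11h}7. \tag{8}$$

Next, apply (6) and its transpose to $\xi$:
$$(T-\Psi)\xi=\ell+AD^\top D\xi=B^\top\xi+\|A\|D^\top D\xi .$$
Put $\bar A=A/\|A\|$. Eliminating $D^\top D\xi$ gives
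$$\ell=(I-\bar A)(T-\Psi)\xi+\bar AB^\top\xi .$$
Since $0\preceq\bar A\preceq I$ and $|B^\top\xi|\le\alpha+\theta h$, we obtain
$$|T\xi|\ge h-\psi-\alpha-\theta h\ge\frac{5h}7. \tag{9}$$

*4) Consequences of complementarity.* Choose a unit vector $y\ge0$ with
$$|T\xi|=\xi^\top Ty=\sum_i\langle\lambda_i,\xi\rangle\langle w_i,y\rangle. \tag{10}$$
The indices with $\langle w_i,y\rangle\le3s_i$ contribute at most $3\alpha/\rho$ to (10).

For the other indices, substitute $w_i=t_i\xi+\eta_i+d_i$ into $\langle\lambda_i,w_i\rangle=0$ to get
$$\langle\lambda_i,\xi\rangle\le\theta\langle\lambda_i,\mathbf 1\rangle-\langle\lambda_i,d_i\rangle/t_i. \tag{11}$$
The first term of (11) contributes at most $\theta\,\mathbf 1^\top Ty\le\|T\|/7$ to (10). The second contributes positively only on
$$\mathcal F=\{i:\ \langle w_i,y\rangle>3s_i,\ \ \langle\lambda_i,d_i\rangle<0\}.$$

The second expression in (5) gives
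$$\langle\lambda_i,d_i\rangle=|Wd_i|^2+z_i^\top\Delta d_i+e_i^\top M_-Wd_i .$$
Because $M_{ii}\ge0$, we have $(M_-)_{ii}\le s_i^2$. The last two terms together are thus bounded in absolute value by
$$s_i\big(|\Delta d_i|+|M_-^{1/2}Wd_i|\big)\le s_iq_i,\qquad q_i:=(2d_i^\top\Psi d_i)^{1/2}.$$
Hence
$$0<-\langle\lambda_i,d_i\rangle\le s_iq_i-|Wd_i|^2\qquad(i\in\mathcal F). \tag{12}$$
The second term of (11) therefore contributes at most $Q/\rho$ to (10), where $Q=\sum_{i\in\mathcal F}\langle w_i,y\rangle q_i$.

To bound $Q$, let the subscript $\mathcal F$ select rows, and put $\omega=\|W_{\mathcal F}\|$. By the definition of $\mathcal F$,
$$\|Z_{\mathcal F}\|\le\Big(\sum_{i\in\mathcal F}s_i^2\Big)^{1/2}\le\frac{|W_{\mathcal F}y|}3\le\frac\omega3 .$$
Thus $\|D_{\mathcal F}\|\le\frac43\omega$ and $\|W_{\mathcal F}D_{\mathcal F}^\top\|\ge\frac23\omega^2$. Cauchy–Schwarz and (12) give, respectively,
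$$Q^2\le\omega^2\cdot2\psi\|D_{\mathcal F}\|^2\le\frac{32}9\omega^4\psi,$$
$$\frac49\omega^4\le\sum_{i\in\mathcal F}|Wd_i|^2\le\sum_{i\in\mathcal F}s_iq_i\le\frac Q3 .$$
Together they imply $Q\le\frac83\psi$. Adding the three contributions and using (7), (8), and $\rho\ge0.99$, we find
$$|T\xi|\le\frac{3(\alpha+\psi)}\rho+\frac{\|T\|}7\le\Big(\frac3{0.99}+\frac{11}7\Big)\frac h7\le\frac{4.7\,h}7 .$$
Comparison with (9) gives $h=0$. Since $\Lambda\geq0$ and every $t_i$ is positive, $\Lambda=0$.

*5) Movability.* Now (7) gives $\Psi=0$. Hence $A=G$ and $M_-W=0$, and (5) gives $DG=0$. Let $\Pi$ be the orthogonal projector onto the range of $G$, which contains $\xi$. Then $W=W\Pi=Z\Pi$, so
$$w_i=t_i\xi+\Pi\eta_i,\qquad \langle w_i,\xi\rangle=t_i,\qquad |w_i|\le s_i .$$
If $W_{ik}=0$, it follows that $\xi_k\le\theta$. For $\Omega=\xi\mathbf 1^\top-\mathbf 1\xi^\top$, we then have
$$(W\Omega)_{ik}=t_i-\langle w_i,\mathbf 1\rangle\xi_k\ge(\rho-\tfrac17)s_i>0 .$$
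So $W$ is movable, and Proposition 1 completes the proof. ∎

For rectangular data, the condition says that the leading singular triple dominates each row and each column.

**Corollary 1 (Rectangular data).** *Let $X>0$ have singular value decomposition $\sum_k\sigma_ku_kv_k^\top$ with $u_1,v_1>0$. Suppose that, for all $i$ and $j$,*
$$\sum_{k\ge2}\sigma_ku_k(i)^2\le\frac{\sigma_1u_1(i)^2}{200r},\qquad \sum_{k\ge2}\sigma_kv_k(j)^2\le\frac{\sigma_1v_1(j)^2}{200r}.$$
*Then (2) is benign. If $X$ is symmetric, then (3) with $M=X$ is also benign.*

*Proof.* The matrix $\widehat X$ in (4) has zero diagonal, and $\widehat X_+$ is the Gram matrix of the vectors $(\sqrt{\sigma_k}u_k(i))_k$ and $(\sqrt{\sigma_k}v_k(j))_k$. Each makes an angle at most $\beta$ with $e_1$, where $\tan^2\beta=1/(200r)$. Thus $\rho(\widehat X)\ge\cos2\beta\ge1-1/(100r)$, and Theorem 2 applies. For symmetric $X$, the Gram vectors of $X_+$ are obtained by deleting the coordinates that belong to negative eigenvalues. This can only reduce their angles with $e_1$. ∎

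## V. Conditions on Contrast

By Remark 1, positive semidefinite data tolerate a contrast that is independent of dimension. We now assume nothing about the data beyond their contrast, and find that the dimension enters through its square root. The results of this section include the plain problem (1).

### A. Sufficient Level of Contrast

**Theorem 3 (Low contrast).** *Let $X>0$ be $m\times n$. Problem (1) is benign if*
$$\varepsilon(X)<\frac1{(2r+1)\sqrt{\min(m,n)}}.$$
*Problem (2), and problem (3) when $M=X$ is symmetric, are benign if $\varepsilon(X)\le1/\big(500r\sqrt{\max(m,n)}\big)$.*

*Proof.* Scale $X$ so that its entries lie in $[1-\varepsilon,1+\varepsilon]$, where $\varepsilon=\varepsilon(X)$.

*1) Problems (2) and (3).* The vector $v_1$ is proportional to a convex combination of the rows of $X$, so every row is within $2\varepsilon\sqrt n$ of its span. By Cauchy–Schwarz,
$$\sum_{k\ge2}\sigma_ku_k(i)^2\le\Big(\sum_{k\ge2}\sigma_k^2u_k(i)^2\Big)^{1/2}\le2\varepsilon\sqrt n .$$
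Also $\sigma_1\ge(1-\varepsilon)\sqrt{mn}$, and $u_1\propto Xv_1$ gives $u_1(i)\ge\frac{1-\varepsilon}{(1+\varepsilon)\sqrt m}$. The displayed sum is therefore at most $\frac52\varepsilon\sqrt m\,\sigma_1u_1(i)^2$. Columns are treated in the same way, and Corollary 1 applies.

*2) Stationary points of (1).* Assume $n\le m$ by transposition, and put $\eta=\varepsilon\sqrt n$. Let $(W,H)$ be stationary, and let $Y=WH^\top$. If $Y=0$, stationarity forces $W=0$ and $H=0$. There $(\mathbf 1e_1^\top,\mathbf 1e_1^\top)$ is a feasible direction of negative curvature.

Suppose $Y\neq0$. Stationarity in $W$ says that each row of $Y$ is the projection of the corresponding row of $X$ onto the cone generated by the columns of $H$. Let $z$ be the projection of $\mathbf 1$. Projections onto convex sets are nonexpansive, so every row of $Y$ is within $\eta$ of $z$.

Since $(Y-X)^\top W\ge0$ and $W\ne0$, each column $j$ contains an entry with $Y_{ij}\ge X_{ij}$. Hence $z_j\ge1-2\eta$, and
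$$Y_{ij}=z_j(1+F_{ij}),$$
where every row of $F$ has norm at most $\beta:=\eta/(1-2\eta)<1/(2r-1)$. In particular $Y>0$, so $W$ and $H$ have no zero rows.

*3) Movability.* Suppose $(W,H)$ is not movable. By Gordan's theorem of the alternative, there are $\Lambda,\Gamma\ge0$, not both zero and supported on the zero entries of $W$ and $H$, such that
$$\Lambda^\top W=H^\top\Gamma=:T.$$
The matrix $T$ is nonnegative and nonzero, and has zero diagonal. Put $a=\Lambda^\top\mathbf 1$ and $b=\Gamma^\top z$. Since $T^2=\Lambda^\top Y\Gamma$,
$$(T^2)_{kl}=a_kb_l\,(1+\langle f_k,g_l\rangle),$$
where $f_k$ is a convex combination of the rows of $F$ and $g_l$ is a probability vector.

Row $k$ of $T$ vanishes exactly when $a_k=0$, and column $l$ vanishes exactly when $b_l=0$. Thus $a,b\neq0$ and $T^2\ne0$. It follows that $\mathcal I=\{k:a_kb_k>0\}$ is nonempty. Moreover, restricting $T$ to $\mathcal I\times\mathcal I$ commutes with squaring.

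Conjugate this restriction by $\operatorname{diag}(\sqrt{b_k/a_k})$ and rescale. We obtain a nonnegative $\widetilde T$ with zero diagonal and a positive unit vector $c$ such that
$$(\widetilde T^2)_{kl}=c_kc_l\,(1+\langle f_k,g_l\rangle).$$
Let $\mu_1,\mu_2,\dots$ be the eigenvalues of $\widetilde T$, with $\mu_1$ its Perron root. Since $\widetilde T^2\ge(1-\beta)cc^\top$, we have $\mu_1^2\ge1-\beta$. Since $|f_k|\le\beta$ and $|g_l|\le1$, the nuclear norm of $\widetilde T^2$ is at most $1+\beta$. Weyl's inequality then gives $\sum_k|\mu_k|^2\le1+\beta$. The trace of $\widetilde T$ is zero, so
$$1-\beta\le\mu_1^2=\Big|\sum_{k\ge2}\mu_k\Big|^2\le(r-1)\cdot2\beta .$$
This contradicts $\beta<1/(2r-1)$. Hence $(W,H)$ is movable, and Proposition 1 applies. ∎

### B. Necessary Level of Contrast

To show that the exponent $1/2$ is exact, we encode a quadratic form on the nonnegative unit sphere in a nearly constant matrix.

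Fix $r,k\ge2$ and a symmetric $C\in\mathbb R^{k\times k}$ with $\|C\|\le1$. Let $\delta>0$ be such that $k\sqrt\delta$ is below a small absolute constant, and let $q\ge rk^2/\delta^3$ be an even integer. Take $N=(k+r-2)q^2+k$ indices, arranged as $k+r-2$ blocks of size $q^2$ followed by $k$ single indices. Let $b_j$ be a unit vector supported on block $j$, with entries $\pm1/q$ summing to zero. Define
$$U=[\,b_1,\dots,b_k,\ e_{N-k+1},\dots,e_N\,],\qquad E_0=\begin{bmatrix}\frac32I-\delta C&I\\I&0\end{bmatrix},$$
$$X_0=J+q\sum_{j>k}b_jb_j^\top,\qquad E=\delta^{-1}UE_0U^\top,\qquad X=X_0+E.$$
Every entry of $X$ is within $1/(\delta q)$ of $1$, so
$$\varepsilon(X)\le\frac{\sqrt{k+r}}{\delta\sqrt N}. \tag{13}$$
We record the loss and the last entry of a matrix $Y$ in normalized form:
$$\Phi(Y)=\frac5{16\delta}\Big(\delta^2\|X-Y\|_F^2-\|E_0\|_F^2+4\Big),\qquad g(Y)=\frac{5\delta}2(Y_{NN}-1).$$

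**Proposition 2 (Encoding).** *The following hold with absolute implied constants.*

*(a) For each unit $x\ge0$ in $\mathbb R^k$, there is $Y_x=WW^\top$, where $W\ge0$ has $r$ columns, with $\Phi(Y_x)=x^\top Cx$ and $g(Y_x)=x_k^2$.*

*(b) For each $Y\ge0$ of rank at most $r$ with $\Phi(Y)\le1$, there is a unit $x\ge0$ with $\Phi(Y)\ge x^\top Cx-O(k\sqrt\delta)$ and $g(Y)=x_k^2+O(k\sqrt\delta)$.*

*Proof.* (a) Let $u=\sqrt{2/(5\delta)}\,U\binom{2x}{x}$ and $Y_x=X_0+uu^\top$. Substitution gives the stated values of $\Phi$ and $g$. The matrix $Y_x$ is the Gram matrix of the vectors
$$\big(1,\ u_i,\ \sqrt q\,b_{k+1}(i),\ \dots,\ \sqrt q\,b_{k+r-2}(i)\big)\in\mathbb R^r .$$
For single indices these equal $e_1+te_2$ with $0\le t\le1/\delta$. For block indices they lie within $q^{-1/2}\le\delta/(2\sqrt r)$ of $e_1$. Apply an orthogonal map that sends $e_1$ and $e_2$ to
$$\frac{(1,\ \delta\mathbf 1/\sqrt{r-1})}{\sqrt{1+\delta^2}}\qquad\text{and}\qquad\frac{(-\delta,\ \mathbf 1/\sqrt{r-1})}{\sqrt{1+\delta^2}} .$$
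All the vectors become nonnegative, and they form the rows of $W$.

(b) Put $F=Y-X_0$. From $\Phi(Y)\le1$ we get $\|F-E\|_F\le\|E\|_F$, and hence $\|F\|_F=O(\sqrt k/\delta)$. Let $P$ be the orthogonal projector onto the $(r-1)$-dimensional range of $X_0$, and let $\Pi=I-P$.

The nonzero eigenvalues of $X_0$ are at least $q\ge2\|F\|$. Thus $PYP$ is invertible on the range of $P$, with inverse of norm at most $2/q$. The Schur complement
$$S=\Pi F\Pi-\Pi FP\,(PYP)^{-1}PF\Pi$$
has rank at most one, and $\|S-\Pi F\Pi\|_F=O(\delta/k)$.

Since $|Pe_i|\le\sqrt2/q$, the entries of $F-\Pi F\Pi=PF+\Pi FP$ are $O(\delta^2)$. Also $\|E-\Pi E\Pi\|_F\le2|E\mathbf 1|/\sqrt N\le2/(\delta q)$. These estimates yield
$$S_{ij}=F_{ij}+O(\delta),\qquad \|S-E\|_F^2\le\|X-Y\|_F^2+O(1). \tag{14}$$

Write $\delta U^\top SU=s\,yz^\top$ with $s\ge0$ and unit vectors $y,z$. The columns of $U$ are orthonormal, so $\|syz^\top-E_0\|_F\le\delta\|S-E\|_F$. Expanding and using (14),
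$$(s-2)^2+2s\,(2-y^\top E_0z)\le\tfrac{16}5\delta\,\Phi(Y)+O(\delta^2). \tag{15}$$
Put $\binom{p_1}{p_2}=(y+z)/2$ with $p_1,p_2\in\mathbb R^k$, and $p'=(y-z)/2$. Then $|p_1|^2+|p_2|^2+|p'|^2=1$, and
$$2-y^\top E_0z=\tfrac12|p_1-2p_2|^2+\delta\,p_1^\top Cp_1+p'^\top(2I+E_0)p'. \tag{16}$$
Here $2I+E_0\succeq I$ and $|p_1^\top Cp_1|\le1$. It follows from (15) and (16) that $s-2$, $|p'|$, and $|p_1-2p_2|$ are all $O(\sqrt\delta)$. Hence $5|p_2|^2=1+O(\sqrt\delta)$.

Compare the last $k\times k$ block of $syz^\top$ with that of $\delta F$, using (14). Entrywise,
$$2p_2p_2^\top=\delta\,(Y_{ij}-1)_{i,j>N-k}+O(\sqrt\delta)\ \ge\ -O(\sqrt\delta). \tag{17}$$
After changing the signs of both $y$ and $z$ if necessary, some entry of $p_2$ is at least $1/(3\sqrt k)$. By (17), every entry is then at least $-O(\sqrt{k\delta})$. So $\sqrt5\,p_2$ is within $O(k\sqrt\delta)$ of a unit vector $x\ge0$.

The estimate for $g$ now follows from (17). Finally, (15) and (16) give
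$$\Phi(Y)\ge\tfrac58\,s\,p_1^\top Cp_1-O(\delta)\ge x^\top Cx-O(k\sqrt\delta). \qquad ∎$$

**Theorem 4 (Failure above the threshold).** *Fix $r\ge2$. The following hold for each of (1), (2), and (3), with symmetric $N\times N$ data $M=X>0$.*

*(a) For arbitrarily large $N$, some instance of contrast $O(\sqrt{r/N})$ has a spurious local minimum.*

*(b) For every fixed $\gamma>0$, it is NP-hard to decide whether the optimal value is at most a given rational number, on rational instances of contrast at most $N^{-1/2+\gamma}$.*

*Proof.* In each problem, a feasible point has a product $Y\ge0$ of rank at most $r$, and its objective is at least $\|X-Y\|_F^2$. Equality holds for the factorizations of Proposition 2(a), with $H=W$.

(a) Take $k=2$ and $x^\top Cx=x_1x_2+x_2^2/8$. Choose the constant $\delta$ so that both errors in Proposition 2(b) are at most $1/16$. The contrast bound follows from (13).

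Let $\mathcal L$ be the set of feasible points with objective at most $\|X-Y_{e_2}\|_F^2$. On $\mathcal L$ we have $\Phi\le1/8$, so the associated $x$ satisfies $x_1x_2\le3/16$. Hence $x_2^2<1/4$ or $x_2^2>3/4$, and $g\ne1/2$ throughout $\mathcal L$.

The set $\mathcal L\cap\{g\ge1/2\}$ is closed and contains a factorization of $Y_{e_2}$. The objective attains its minimum on this set. For (2) and (3) this follows from coercivity. For (1), corresponding columns of $W$ and $H$ can be given equal norms without changing $Y$, and these norms are at most $\|Y\|_F^{1/2}$.

The minimizer has $g>1/2$, so it is a local minimum of the full problem. It satisfies $\Phi\ge3/32-1/16>0$, whereas $\Phi(Y_{e_1})=0$. It is therefore spurious.

(b) We reduce from the independent set problem. Consider a graph on $k$ vertices with adjacency matrix $A$ and independence number $\alpha$, and a target $2\le a\le k$. We may assume that $k$ is large. The Motzkin–Straus theorem [16] states that $x^\top(I+A)x\ge(\mathbf 1^\top x)^2/\alpha$ for all $x\ge0$. Following the copositive formulation of [17], set
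$$C=k^{-2}\big(a(I+A)-J\big),\qquad \delta=k^{-10}.$$

If $\alpha\ge a$, the normalized indicator $x$ of an independent set of size $a$ gives $\Phi(Y_x)=0$. If $\alpha<a$, then $x^\top Cx\ge k^{-3}$ for every unit $x\ge0$. Proposition 2(b) then gives $\Phi\ge k^{-3}-O(k^{-4})>0$ at every feasible point. Thus the optimal value is at most $(\|E_0\|_F^2-4)/\delta^2$ exactly when $\alpha\ge a$.

Take $q=2k^d$ for a fixed integer $d\ge\max(33,6/\gamma)$. The instance is rational and has polynomial size, and (13) gives $\varepsilon(X)\le N^{-1/2+\gamma}$. ∎

In the range of Theorem 3, Proposition 1 shows that the optimal value can be read from the spectrum of the data. Theorem 4(b) shows that the hardness found in [5] persists at every fixed $r\ge2$, down to within a factor $N^{\gamma}$ of that range. The landscape and the complexity therefore change at the same exponent.

## VI. Conclusions

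We have given conditions on the data under which NMF with any number of components has no spurious local minima. For symmetric NMF, the critical distance of the correlation from $1$ has order $1/r$, independently of the dimension, and the guarantee extends to balanced rectangular NMF. For arbitrary $N\times N$ data and fixed $r\ge2$, the critical contrast has order $N^{-1/2}$ in all three formulations.

These guarantees concern optimality and do not give uniqueness: for $r\ge2$, a movable optimum belongs to a continuum of optimal factorizations. We have not determined the best constant in Theorem 2, the exact dependence of the contrast threshold on $r$, or whether Corollary 1 holds without the balancing penalty.
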